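# Strictly Proper Decision Making Without Randomization: How Large the Exceptional Set Can Be

Claude

*Autonomous unpublished manuscript*

A decision maker who wants a single expert to strictly prefer reporting its true belief about every action must usually act at random. Chen, Kash, Ruberry, and Shnayder showed that the forecasts at which she can exclude an action form a nowhere dense set. We determine how large this set can be, with $n$ actions, $m$ outcomes, and a risk-neutral expert. The set always has measure zero, yet it can have full Hausdorff dimension. If misreporting by a distance $r$ costs the expert at least a constant times $r^\theta$, where $\theta\ge2$, then the largest possible dimension of the set of forecasts at which at most $s<n$ actions are used is exactly
$$(m-1)\min\{s\theta/2,\; n-2(n-s)/\theta\}.$$
We then ask when the decision maker can take her *best* action with certainty. For a continuous utility whose indifference sets have measure zero, this is compatible with strict properness on almost every finite list of beliefs if and only if the utility is quasiconvex. For a nonconstant expected utility and scores in $[0,1]$, it is possible on a set that comes within $\delta$ of every belief. The largest coefficient of a quadratic penalty for misreporting is then $\Theta(\delta^{\,2n-1-1/(m-1)})$, for fixed $n$, $m$, and utility.

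Additional Key Words and Phrases: Information elicitation, decision rules, scoring rules, Hausdorff dimension

## 1. INTRODUCTION

Consider a clinic that asks a consultant to forecast the effect of each of several treatments. Only the treatment it administers will be observed. To keep the consultant honest about the others, the clinic must apparently risk administering a treatment that it has just been told is worse.

Chen et al. [2014] made this difficulty precise. A strictly proper decision market must give every action positive probability after every forecast. With a single expert there is an exception: actions may be excluded at some forecasts, although these form a nowhere dense set (their Theorem 4.3). They did not expect the exception to be of practical use.

Nowhere density leaves a great deal undetermined. A nowhere dense set can have nearly full measure, and it can contain every belief that the clinic considers plausible. In this article we find how far the theorem can be strengthened, and we construct examples that meet each bound.

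Sections 2 and 3 give the model and two tools. The first shows that the exceptional set has measure zero. The second extends a strictly proper scheme from a compact set of beliefs to all beliefs.

In Section 4, we show that the exception can be useful. Suppose that the decision maker's utility is continuous and quasiconvex, with indifference sets of measure zero. Given almost any finite list of beliefs, she can take her best action with certainty on that list and remain strictly proper everywhere. Quasiconvexity is necessary for this. For such a utility and any prior without ties, we also find the supremum of the probability that she takes her best action without randomizing.

Sections 5 and 6 measure what determinism costs in incentives. Section 5 gives the largest Hausdorff dimension of the exceptional set as a function of how quickly the penalty for misreporting grows. Section 6 gives, up to constants, the strongest quadratic incentive that an expected utility maximizer with bounded scores can offer when her deterministic, optimal decisions are $\delta$-dense.

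*Related Work.* Othman and Sandholm [2010] showed that a deterministic decision rule cannot be strictly proper on all beliefs. Chen and Kash [2011] and Chen et al. [2014] characterized the randomized rules that are. We know of no later improvement to the latter's Theorem 4.3. Oesterheld and Conitzer [2020] showed that an expected utility maximizer who always follows a recommendation can strictly elicit only its expected utility. One step in Section 6 is a quantitative form of their observation. Hudson [2025] avoids randomization by scoring several equally informed experts against each other, whereas we retain a single expert.

Our result for generic finite lists is analogous to that of Crémer and McLean [1988], and its identification condition resembles the "beliefs determine preferences" property of Neeman [2004].

Several of our techniques are borrowed. The change of variables in our upper bounds is due to Minty [1962], and a similar one underlies the packing argument of Dudley [1974]. Extending a convex function by an envelope of prescribed tangents is standard; see Rochet [1987] and Azagra and Mudarra [2017]. That quasiconvex functions can be approximated ordinally by convex ones goes back to Kannai [1974] and Mas-Colell [1974]. Our fractal examples use the dimension of fractional Brownian graphs [Adler 1977]. Geometrically, our exceptional sets are related to shadow boundaries of convex bodies, whose typical size was studied by Gruber and Sorger [1989].

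## 2. STRICT PROPERNESS AND DETERMINISTIC DECISIONS

We use the single-expert model of Chen et al. [2014]. There is a set $\mathcal A$ of $n\ge2$ actions and a set $\Omega$ of $m\ge2$ outcomes, and we write $d=m-1$. Beliefs and forecasts are matrices in $\mathcal P=\Delta(\Omega)^n$, where row $Q(a)$ is the outcome distribution under action $a$. The set $\mathcal P$ has dimension $nd$, and measure refers to $nd$-dimensional Lebesgue measure. Norms are Euclidean, and $X:Y$ is the entrywise inner product. Any two points of $\mathcal P$ are at squared distance at most $2n$.

A decision rule $R$ maps a forecast $P$ to a distribution $R(P)$ over actions. A real-valued decision scoring rule $S$ pays $S(R(P),a,P,\omega)$ when action $a$ is drawn and outcome $\omega$ occurs. A risk-neutral expert who believes $Q$ and reports $P$ expects
$$V(Q,P)=\sum_{a,\omega}R(P,a)\,Q(a,\omega)\,S(R(P),a,P,\omega).$$
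We write $G(Q)=V(Q,Q)$ for the value of honesty and $L(Q,P)=G(Q)-V(Q,P)$ for the loss from misreporting.

*Definition 2.1 (Strict Properness and Order).* A pair $(R,S)$ is *strictly proper* if $L(Q,P)>0$ for all $P\ne Q$. It has *order* $\theta\ge2$ with *strength* $\kappa>0$ if $L(Q,P)\ge\kappa\|P-Q\|^\theta$ for all $P,Q$.

The first property is what Chen et al. call strictly proper for an expert. Under it, $G$ is a supremum of affine functions and so is lower semicontinuous. It is also strictly convex: if $Q=\sum_j\lambda_jQ_j$ is a nontrivial mixture, then
$$G(Q)=\sum_j\lambda_jV(Q_j,Q)<\sum_j\lambda_jG(Q_j).$$

The decision maker ranks outcome distributions by a continuous utility $u:\Delta(\Omega)\to\mathbb R$. An action is *best* at $P$ if it maximizes $u(P(a))$.

*Definition 2.2 (Exceptional Sets).* For $1\le s<n$, let $Z_s$ be the set of forecasts $P$ at which $R(P)$ is supported on at most $s$ actions. Let $Z^*\subseteq Z_1$ be the set at which $R(P)$ is a point mass on a best action.

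Theorem 4.3 of Chen et al. says that $Z_{n-1}$ is nowhere dense. We call a set *$\delta$-dense* if every belief is within distance $\delta$ of it.

To see why $Z^*$ need not be empty, let our clinic have two treatments and two outcomes. Suppose the consultant's belief about the two recovery rates is one of $(0.7,0.4)$, $(0.6,0.5)$, and $(0.3,0.6)$. The clinic administers the treatment with the higher reported rate $p$, and pays $2p-p^2$ on recovery and $-p^2$ otherwise. Honesty earns $0.49$, $0.36$, and $0.36$, respectively. The best misreports within the list earn $0.48$, $0.35$, and $0$.

If the second belief were $(0.7,0.5)$, no deterministic choice of the first treatment could separate it from the first belief. The next section shows that this kind of coincidence is the basic obstruction.

## 3. RESTRICTING AND EXTENDING STRICTLY PROPER PAIRS

### 3.1. What Excluding an Action Implies

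Fix a nonempty proper subset $T$ of the actions, and let $Z_T$ be the set of forecasts whose decision strategy is supported in $T$. Write $P=(x,y)$, where $x$ contains the rows in $T$.

PROPOSITION 3.1 (THE EXCEPTIONAL SET IS NULL). *For a strictly proper pair, $Z_T$ is contained in a Borel set $M_T$ on which $x$ determines $y$. Consequently, $Z_{n-1}$ has measure zero.*

PROOF. Let $M_T=\{(x,y):G(x,y)=\min_{y'}G(x,y')\}$. Both sides of the defining equation are lower semicontinuous, so $M_T$ is Borel. By strict convexity it contains one point for each $x$, so it is null by Fubini's theorem. If $P=(x,y)\in Z_T$, then $G(x,y')\ge V((x,y'),P)=G(P)$ for every $y'$. Hence $P\in M_T$. □

We will need a quantitative version. For $P\in Z_T$, let $w(P)$ have entries $R(P,a)S(R(P),a,P,\omega)$ for $a\in T$ and $\omega\in\Omega$. Obtain $\xi(P)$ from $w(P)$ by subtracting from each row its mean. For $P,P'\in Z_T$ we have $L(P,P')=(w-w'):x$. The rows of $x-x'$ sum to zero, so
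$$(\xi-\xi'):(x-x')=L(P,P')+L(P',P).\tag{1}$$

### 3.2. Extending a Scheme to All Beliefs

Let $Z\subseteq\mathcal P$ be compact and nonempty. A *scheme* on $Z$ assigns to each $z\in Z$ a nonempty set $T(z)$ of actions and an affine function $\ell_z$ on $\mathcal P$ that involves only the rows in $T(z)$. We require the coefficients of $\ell_z$ to be continuous in $z$. Intuitively, $\ell_z(Q)$ is the expected score for reporting $z$ while believing $Q$.

LEMMA 3.2 (EXTENSION). *Given a scheme on $Z$, let $R$ be any decision rule that has support $T(z)$ at each $z\in Z$ and full support elsewhere.*

(a) *If $\ell_z(z)>\ell_{z'}(z)$ for all distinct $z,z'\in Z$, then some $S$ makes $(R,S)$ strictly proper.*

(b) *If $\ell_z(z)-\ell_{z'}(z)\ge\kappa\|z-z'\|^\theta$ for all $z,z'\in Z$, where $\theta\ge2$ and $\kappa>0$, then some $S$ gives $(R,S)$ order $\theta$ with strength $2^{1-\theta}\kappa$.*

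*In both cases $S$ is bounded if the nonzero probabilities used by $R$ are bounded away from zero.*

PROOF. We first choose a differentiable, strictly convex function $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=0$, and
$$\ell_z(z)\ge\ell_{z'}(z)+\psi(z-z')\qquad\forall z,z'\in Z.\tag{2}$$
In case (b), take $\psi(X)=\kappa\|X\|^\theta$. In case (a), for $r>0$ let $\eta(r)$ be the minimum of $1$ and of all values $\ell_z(z)-\ell_{z'}(z)$ with $\|z-z'\|\ge r$. This function is nondecreasing, and it is positive by compactness. Take
$$\psi(X)=\frac1n\int_0^{\|X\|}\!\!\int_0^t\eta(v)\,dv\,dt .$$
Then $\psi(X)\le\eta(\|X\|)$ whenever $0<\|X\|^2\le2n$, which gives (2).

For each forecast $P$, choose $z(P)\in Z$ to maximize $\ell_z(P)+\psi(P-z)$. By (2), we may choose $z(P)=P$ on $Z$. With $z=z(P)$, define the affine function
$$A_P(Q)=\ell_z(Q)+\psi(P-z)+\nabla\psi(P-z):(Q-P).\tag{3}$$
Write it as $A_P(Q)=c_P+W_P:Q$. On $Z$ we have $A_P=\ell_P$, so row $a$ of $W_P$ is zero whenever $R(P,a)=0$. For $R(P,a)>0$, set
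$$S(R(P),a,P,\omega)=c_P+\frac{W_P(a,\omega)}{R(P,a)}.\tag{4}$$
Then $V(Q,P)=A_P(Q)$. The coefficients $c_P$ and $W_P$ are uniformly bounded, which proves the claim about boundedness.

By the choice of $z(Q)$, we have $G(Q)=A_Q(Q)\ge\ell_z(Q)+\psi(Q-z)$ for $z=z(P)$. Therefore
$$L(Q,P)\ge\psi(Q-z)-\psi(P-z)-\nabla\psi(P-z):(Q-P).$$
This is positive for $P\neq Q$, proving (a).

For (b), the parallelogram law and $\theta\ge2$ give
$$\|X\|^\theta+\|Y\|^\theta\ge2\left\|\tfrac{X+Y}2\right\|^\theta+2\left\|\tfrac{X-Y}2\right\|^\theta.$$
Take $X=P-z$ and $Y=Q-z$, and bound $\|\frac{X+Y}2\|^\theta$ below by the tangent to $\|\cdot\|^\theta$ at $X$. This yields $L(Q,P)\ge2^{1-\theta}\kappa\|P-Q\|^\theta$. □

Outside $Z$, the decision maker may take a best action with probability as close to one as she likes.

## 4. CHARACTERIZING DETERMINISTIC DECISION MAKING

Call a belief $Q$ *tie-free* if it has a unique best action, denoted $a(Q)$. Call a set of tie-free beliefs *identified* if the map $Q\mapsto(a(Q),Q(a(Q)))$ is injective on it. On such a set, the recommendation and its forecast determine the whole matrix.

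Recall that $u$ is *quasiconvex* if every set $\{u\le t\}$ is convex. This holds for expected utility, and for every continuous utility that is an increasing transformation of a convex function.

THEOREM 4.1 (DETERMINISTIC DECISION CHARACTERIZATION). *Let $u$ be continuous, with level sets of measure zero in $\Delta(\Omega)$. The following are equivalent.*

(1) *The utility $u$ is quasiconvex.*

(2) *Every compact identified set lies in $Z^*$ for some strictly proper pair.*

(3) *For every $K$, almost every list of $K$ beliefs lies in $Z^*$ for some strictly proper pair.*

(4) *For every $\delta>0$, some strictly proper pair has a $\delta$-dense $Z^*$.*

*The implication from (1) to (2) does not need the assumption on level sets.*

PROOF. *(1) implies (2).* Let $Z$ be compact and identified. By continuity, the best action leads every other action by some $\Delta>0$ throughout $Z$, and $a(\cdot)$ is locally constant on $Z$.

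Let $t_j=\min u+j\Delta/2$ for $j=0,\dots,J$, where $t_J\ge\max u$. The sets $K_j=\{u\le t_j\}$ are nonempty, closed, and convex. By uniform continuity, there is $r>0$ such that $u(p)\ge t_j+\Delta/2$ implies $\operatorname{dist}(p,K_j)\ge r$. Choose positive numbers $c_j$ with $c_jr^2\ge1+2\sum_{i<j}c_i$, and set
$$g(p)=\tfrac12\|p\|^2+\sum_jc_j\operatorname{dist}(p,K_j)^2.$$
This function is strictly convex and continuously differentiable.

Suppose $u(p)\ge u(q)+\Delta$, and take the least $j$ with $t_j\ge u(q)$. Then $u(p)\ge t_j+\Delta/2$, so
$$g(p)\ge c_jr^2>\tfrac12+2\sum_{i<j}c_i\ge g(q).$$

For $z\in Z$, let $T(z)=\{a(z)\}$. Let $\ell_z(Q)$ be the tangent to $g$ at $z(a(z))$, evaluated at $Q(a(z))$. Consider $z'\ne z$, and write $a=a(z)$ and $a'=a(z')$.

- If $a'=a$, then $z'(a)\ne z(a)$, and strict convexity gives $\ell_{z'}(z)<g(z(a))=\ell_z(z)$.
- If $a'\ne a$, then $\ell_{z'}(z)\le g(z(a'))<g(z(a))=\ell_z(z)$.

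Lemma 3.2(a) now applies.

*(2) implies (3).* In almost every list, all rows have distinct utilities. Such a list is identified.

*(3) implies (4).* Cover $\mathcal P$ by finitely many relatively open sets of diameter less than $\delta$. The lists with one entry in each set have positive measure, so one of them lies in some $Z^*$.

*(4) implies (1).* Suppose $u$ is not quasiconvex. Then some $p_0$ lies strictly between two distributions of lower utility. By continuity, we may take all three in the relative interior of $\Delta(\Omega)$. Replace each endpoint by the vertices of a small simplex around it. This gives points $v_1,\dots,v_J$, each worse than $p_0$, whose convex hull contains $p_0$ in its relative interior. Choose $\delta$ so small that both properties survive moving each of these points, and $p_0$, by at most $\delta$.

Suppose $Z^*$ is $\delta$-dense. For $a\in\{1,2\}$ and each $j$, pick $Q^{a,j}\in Z^*$ within $\delta$ of the matrix whose row $a$ is $p_0$ and whose other rows are $v_j$. The decision maker takes action $a$ at $Q^{a,j}$. Let $M$ be the largest of the values $G(Q^{a,j})$. By symmetry, assume that $M=G(Q^{1,i})$.

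There are mixing weights with $Q^{1,i}(1)=\sum_j\lambda_jQ^{2,j}(1)$. The mixture is nontrivial, because every $Q^{2,j}(1)$ is worse than $Q^{1,i}(1)$. Strict convexity gives $G(Q)<M$ for $Q=\sum_j\lambda_jQ^{2,j}$. But $Q$ and $Q^{1,i}$ have the same first row, so $V(Q,Q^{1,i})=M$. This contradicts properness. □

Chen et al. show that recommendations on *all* beliefs require a convex weak utility representation. On a generic finite list, quasiconvexity is enough, and it secures the entire matrix as well as the recommendation. The same argument settles the question for a prior.

COROLLARY 4.2 (HOW OFTEN RANDOMIZATION CAN BE AVOIDED). *Let $u$ be continuous and quasiconvex, and let $\pi$ be a Borel prior under which beliefs are almost surely tie-free. Then*
$$\sup_{(R,S)\text{ strictly proper}}\pi(Z^*)=\sup\{\pi(B):B\text{ is Borel and identified}\}.$$
*The left side may be computed with either inner or outer measure.*

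PROOF. By Proposition 3.1, the tie-free part of $Z^*$ lies in $\bigcup_a\big(M_{\{a\}}\cap\{Q:a(Q)=a\}\big)$, which is Borel and identified. Conversely, a Borel identified set has compact subsets of nearly the same probability, and Theorem 4.1 applies to them. □

The value is zero when $\pi$ has a density. It is one when $\pi$ is carried by a Borel family of beliefs in which each row determines the matrix. A clinic with such a model can avoid randomizing with probability $1-\varepsilon$ when the model is right, and it retains strict properness when the model is wrong.

## 5. THE DIMENSION OF THE EXCEPTIONAL SET

We next ask whether Proposition 3.1 can be improved to a bound on Hausdorff dimension, written $\dim$. The answer depends on the order of the incentives.

Our examples use one published result.

THEOREM 5.1 (ADLER [1977]; SEE ALSO KAHANE [1985, CHAPTER 18]). *Let $f:[0,1]^k\to\mathbb R^{k'}$ have independent coordinates, each a fractional Brownian field of index $H\in(0,1)$. Almost surely, $f$ is Hölder continuous of every exponent below $H$, and its graph has dimension $\min\{k/H,\;k+k'(1-H)\}$.*

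THEOREM 5.2 (DIMENSION CHARACTERIZATION). *For $1\le s<n$ and $\theta\ge2$, let*
$$D=(m-1)\min\Big\{\frac{s\theta}2,\;n-\frac{2(n-s)}\theta\Big\}.$$

(a) *Every pair of order $\theta$ has $\dim Z_s\le D$.*

(b) *Some pair of order $\theta$ with bounded scores has $\dim Z_s=D$.*

(c) *Some strictly proper pair with bounded scores has $\dim Z_1=n(m-1)$, the dimension of $\mathcal P$.*

*For any nonconstant continuous utility, the examples in (c), and in (b) with $s=1$, can be chosen with $Z_1=Z^*$.*

PROOF. Fix a set $T$ of $s$ actions. The rows $x$ in $T$ have dimension $k=sd$, and the remaining rows $y$ have dimension $k'=(n-s)d$. With $\alpha=2/\theta$, we have
$$D=\min\{k/\alpha,\;k+k'(1-\alpha)\}.$$

*(a)* It suffices to bound $\dim Z_T$. Define $\zeta(P)=x+\xi(P)$, which takes values in an affine space of dimension $k$. By (1),
$$(\xi-\xi'):(x-x')\ge2\kappa\|P-P'\|^\theta.$$
Expanding $\|\zeta-\zeta'\|^2$, and using $\|X+Y\|^2\ge4\,X:Y$, we obtain
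$$\|x-x'\|\le\|\zeta-\zeta'\|,\qquad 8\kappa\|P-P'\|^\theta\le\|\zeta-\zeta'\|^2.\tag{5}$$

Split $Z_T$ into countably many pieces on which $\zeta$ is bounded, and fix one piece. For $r<1$, cover its image under $\zeta$ by $O(r^{-k})$ sets of diameter $r$. By (5), each preimage has diameter $O(r^\alpha)$. Hence the piece has dimension at most $k/\alpha$.

Each preimage also has diameter at most $r$ in the $x$ coordinates. It can therefore be covered by $O(r^{-k'(1-\alpha)})$ sets of diameter $O(r)$. Hence the piece has dimension at most $k+k'(1-\alpha)$. Dimension is stable under countable unions, which proves (a).

*(b)* We first construct a compact set $X\subset\mathbb R^k$ and an $\alpha$-Hölder map $h:X\to\mathbb R^{k'}$ whose graph has dimension at least $D$. If $\alpha=1$, take a constant map on a cube.

Otherwise, choose $H_j\in(\alpha,1)$ decreasing to $\alpha$, and sample paths $f_j$ with the properties in Theorem 5.1. Choose cubes $C_j$ converging to the origin, such that $C_j$ is at a positive distance $r_j$ from the origin and from the union of the other cubes. Let $X=\{0\}\cup\bigcup_jC_j$ and $h(0)=0$.

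On $C_j$, let $h$ be $\varepsilon_jf_j$ composed with an affine bijection from $C_j$ to the unit cube. Take $\varepsilon_j>0$ so small that, on $C_j$, the map $h$ has $\alpha$-Hölder constant at most $1$ and satisfies $\|h\|\le r_j^\alpha$. Then $h$ has $\alpha$-Hölder constant at most $2$ on $X$. Its graph contains an invertible affine image of the graph of every $f_j$, so it has dimension at least $D$.

Scale and translate this graph into any prescribed open ball of $\mathcal P$, and call the result $Z$. For $z=(x,y)\in Z$, let $T(z)=T$ and
$$\ell_z(Q)=2\,x:x_Q-\|x\|^2,$$
where $x_Q$ consists of the rows of $Q$ in $T$. Since $X$ is bounded, $\|z-z'\|\le C\|x-x'\|^\alpha$ for some $C$. Thus
$$\ell_z(z)-\ell_{z'}(z)=\|x-x'\|^2\ge C^{-\theta}\|z-z'\|^\theta.$$
Apply Lemma 3.2(b), with $R$ uniform on $T$ at points of $Z$ and all probabilities bounded away from zero elsewhere. Then $Z_s=Z$, and (a) gives equality.

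*(c)* Repeat the construction with $s=1$ and $H_j$ decreasing to $0$, requiring only $\|h\|\le1/j$ on $C_j$. The map $h$ is continuous, and its graph has dimension $k+k'=nd$. Distinct points of the graph have distinct $x$, so Lemma 3.2(a) applies.

For the last assertion, choose the ball inside the nonempty open set on which the single action in $T$ is uniquely best. □

At order two, the set of deterministic decisions has at most the dimension of a single row. Its largest dimension grows linearly in $\theta$ until $\theta=2(n-1)$, and then approaches the full dimension without reaching it. For the set $Z_{n-1}$ considered by Chen et al., the smallest possible codimension is exactly $2(m-1)/\theta$.

## 6. THE COST OF A DENSE EXCEPTIONAL SET

The examples of Section 5 occupy a small region where one action is clearly best. A set that approximates *every* belief must also approach all the ties between actions. This makes it more expensive.

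THEOREM 6.1 (STRENGTH OF DENSE DETERMINISTIC DECISIONS). *Let $u$ be a nonconstant expected utility, and let*
$$\gamma=2n-1-\frac1{m-1}.$$
*There are constants $c,C>0$, depending only on $n$, $m$, and $u$, such that the following hold for all sufficiently small $\delta$.*

(a) *If a pair has scores in $[0,1]$, order two with strength $\kappa$, and a $\delta$-dense $Z^*$, then $\kappa\le C\delta^\gamma$.*

(b) *Some such pair has $\kappa\ge c\delta^\gamma$. At every forecast, its decision strategy has expected utility within $C\delta$ of that of a best action.*

*If only $Z_1$ is required to be $\delta$-dense, the optimal strength is instead $\Theta(\delta^{2n-2})$.*

Throughout this section, $c$ and $C$ denote constants that may change from line to line. We give $\Delta(\Omega)$ orthonormal coordinates $x=(x_1,x_\perp)\in\mathbb R\times\mathbb R^{d-1}$, centered at the uniform distribution, such that $u$ is an increasing affine function of $x_1$. The simplex lies in the unit ball. We write $e_1$ for the first basis vector.

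### 6.1. The Bound on Strength

PROOF OF THEOREM 6.1(a). Choose $\rho>0$ such that the simplex contains the ball of radius $2\rho$ about its center. Assume $3\delta\le\rho$.

*The scores are almost flat along indifference sets.* Let $P\in Z^*$ select action $1$, and suppose that $x=P(1)$ lies within $\rho$ of the center. Its score vector $w\in[0,1]^\Omega$ has centered version $\xi=(\xi_1,\xi_\perp)$. We claim that
$$\|\xi_\perp\|\le10\sqrt m\,\delta/\rho.\tag{6}$$
Assume $\xi_\perp\ne0$, and obtain $x'$ by moving $x$ a distance $\rho$ in the direction $(0,\xi_\perp)$. By density, we can choose two beliefs in $Z^*$:

- $Q^1$ within $\delta$ of the matrix whose second row is $x+3\delta e_1$ and whose other rows are $x'$;
- $Q^2$ within $\delta$ of the matrix whose first row is $x+3\delta e_1$ and whose other rows are $x$.

Action $2$ is uniquely best at $Q^1$, and action $1$ is uniquely best at $Q^2$. Let $w^1$ and $w^2$ be the corresponding score vectors. Properness at $P$, $Q^2$, and $Q^1$ gives
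$$w\cdot x\ge w^2\cdot x,\qquad w^2\cdot Q^2(1)\ge w^1\cdot Q^2(2),\qquad w^1\cdot Q^1(2)\ge w\cdot Q^1(1).$$
Every score vector has norm at most $\sqrt m$, and
$$\|x-Q^2(1)\|\le4\delta,\qquad\|Q^2(2)-Q^1(2)\|\le5\delta,\qquad\|Q^1(1)-x'\|\le\delta.$$
Chaining the three inequalities gives $w\cdot(x'-x)\le10\sqrt m\,\delta$, which is (6).

*Flat scores separate few beliefs.* Fix a ball in $\mathcal P$ on which action $1$ is uniquely best and the first row lies within $\rho$ of the center. By density, this ball contains at least $c\delta^{-nd}$ points of $Z^*$ at mutual distances at least $\delta$. To each of them associate
$$\zeta=\big(x_1+\xi_1,\;\;\delta^{1/2}x_\perp+\delta^{-1/2}\xi_\perp\big)\in\mathbb R^d.$$
Applying $(a+b)^2\ge4ab$ in each coordinate and then (1), we find
$$\|\zeta-\zeta'\|^2\ge4(\xi-\xi')\cdot(x-x')\ge8\kappa\delta^2.$$

By (6), these points lie in a box with one side of length $C$ and $d-1$ sides of length $C\delta^{1/2}$. Losses are at most one, so $\kappa\le1$. The separation $\sqrt{8\kappa}\,\delta$ is therefore smaller than the sides of the box when $\delta$ is small. Comparing volumes gives
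$$c\,\delta^{-nd}\le C\,\delta^{(d-1)/2}\,(\kappa\delta^2)^{-d/2}.$$
Thus $\kappa\le C\delta^{2(n-1)+(d-1)/d}=C\delta^\gamma$. □

### 6.2. A Matching Example

The proof above suggests measuring changes in the chosen row by the norm
$$N(x)=\big(x_1^2+\delta\|x_\perp\|^2\big)^{1/2}.$$
We need to encode all the other rows in small variations of the chosen one.

LEMMA 6.2 (ENCODING). *There is a map $h:\mathbb R^d\to[-1,1]^{(n-1)d}$ with the following properties.*

(i) *For all $x,x'$, we have $\|h(x)-h(x')\|\le C\delta^{-\gamma/2}N(x-x')$.*

(ii) *For all $x^\circ\in\mathbb R^d$ and $y^\circ\in[-1,1]^{(n-1)d}$, some $x$ satisfies $\|x-x^\circ\|\le\sqrt d\,\delta$ and $\|h(x)-y^\circ\|\le\sqrt d\,\delta$.*

*There is also a map that satisfies (ii) and has Euclidean Lipschitz constant at most $C\delta^{1-n}$.*

The proof appears in Appendix A.1.

PROOF OF THEOREM 6.1(b). For each action $a$, let $Y_a$ consist of the beliefs $z\in\mathcal P$ such that

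- the rows other than $a$ have coordinates $h(z(a))$; and
- $z(a)_1\ge z(b)_1+\delta$ for every $b\ne a$.

These sets are compact and pairwise disjoint, and $a$ is uniquely best on $Y_a$. Let $Z$ be their union.

*Density.* Let $a$ be a best action at $Q$, and let $B$ be a large constant. Contract every row of $Q$ toward the center by the factor $1-B\delta$. Each row now has a ball of radius $2\rho B\delta$ around it inside the simplex. Next move row $a$ by $\rho B\delta e_1$, and apply Lemma 6.2(ii) to the resulting matrix. If $\rho B\ge2\sqrt d+1$, the matrix we obtain belongs to $Y_a$. Hence
$$\operatorname{dist}(Q,Y_a)\le C\delta\quad\text{whenever $a$ is best at $Q$.}\tag{7}$$

*Incentives.* Let $g(x)=x_1+N(x)^2/4$. For $z\in Y_a$, let $T(z)=\{a\}$, and let $\ell_z(Q)$ be the tangent to $g$ at $z(a)$, evaluated at $Q(a)$. For points of the simplex with $x_1\ge x_1'$, we have
$$g(x)-g(x')\ge(x_1-x_1')/2-\delta/4.\tag{8}$$

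Suppose $z,z'\in Y_a$. By Lemma 6.2(i), and because $\|x\|\le\delta^{-1/2}N(x)\le\delta^{-\gamma/2}N(x)$,
$$\ell_z(z)-\ell_{z'}(z)=\tfrac14N\big(z(a)-z'(a)\big)^2\ge c\delta^\gamma\|z-z'\|^2.$$
Suppose instead that $z\in Y_a$ and $z'\in Y_b$ with $b\ne a$. By (8),
$$\ell_z(z)-\ell_{z'}(z)\ge g(z(a))-g(z(b))\ge\delta/4\ge c\delta^\gamma\|z-z'\|^2.$$
Lemma 3.2(b) therefore applies with $\theta=2$ and $\kappa_0=c\delta^\gamma$.

*Bounded scores.* The maximizer $z(P)$ in that lemma does not depend on $R$, so we may use it to define $R$. If $z(P)\in Y_a$, call $a$ the *active* action at $P$. On $Z$, take the active action with certainty. Elsewhere, give probability $\kappa_0$ to each inactive action and the remainder to the active one.

By (3), the entries of $W_P$ in inactive rows have absolute value at most $2\kappa_0$. All other coefficients are bounded independently of $\delta$, and the active action has probability at least $1/2$. The scores (4) are thus bounded independently of $\delta$. A positive affine transformation puts them in $[0,1]$ and reduces the strength by only a constant factor.

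*Quality of the decision.* Let $a$ be active and $b$ be best at $P$. By (7), there is $z^\circ\in Y_b$ within $C\delta$ of $P$. Since $z(P)$ is a maximizer,
$$g(P(a))+2n\kappa_0\ge\ell_{z(P)}(P)+\kappa_0\|P-z(P)\|^2\ge\ell_{z^\circ}(P)\ge g(P(b))-C\delta^2.$$
With (8), this shows that $a$ is within $C\delta$ of optimal. The other actions have total probability at most $n\kappa_0\le C\delta$.

Finally, (7) makes $Z^*=Z$ a $C\delta$-dense set. Running the construction with $\delta/C$ in place of $\delta$ proves (b). □

PROOF OF THE LAST ASSERTION OF THEOREM 6.1. If $Z_1$ is $\delta$-dense, then at least $c\delta^{-nd}$ of its points are $\delta$-separated and select the same action. By (5), their images under $\zeta=x+\xi$ are $\sqrt{8\kappa}\,\delta$-separated in a bounded $d$-dimensional set. Hence $\delta^{-nd}\le C(\kappa\delta^2)^{-d/2}$, or $\kappa\le C\delta^{2n-2}$.

Conversely, use the second map $h$ of Lemma 6.2. Let $Z$ consist of the beliefs whose other rows are $h(z(1))$. The contraction argument above shows that $Z$ is $C\delta$-dense. Take action $1$ on $Z$, randomize uniformly elsewhere, and let $\ell_z$ be the tangent to $\|\cdot\|^2$ at $z(1)$. Lemma 3.2(b) gives strength $c\delta^{2n-2}$ with scores bounded independently of $\delta$. Rescale the scores and $\delta$ as before. □

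The two exponents have different sources. The factor $\delta^{2n-2}$ is the cost of using one row to distinguish all $n$ rows. The further factor $\delta^{(m-2)/(m-1)}$ is the cost of selecting the best action, which forces the scores to be nearly flat in the $m-2$ directions that do not affect utility.

## 7. CONCLUSION

We have determined how far the single-expert exception to full support extends. It never has positive measure, but without a lower bound on incentives it can have full dimension. For continuous quasiconvex utilities with null indifference sets, it can accommodate optimal decisions on almost any finite list of beliefs that is known in advance.

The exception is expensive when the list is rich. Giving every action probability at least $\delta$ and weighting a quadratic score inversely, as in Chen et al. [2014], yields strength of order $\delta$ with bounded scores. An expected utility maximizer who instead insists on certain, optimal decisions on a $\delta$-dense set can obtain only $\delta^{2n-1-1/(m-1)}$. None of our constructions applies to decision markets, where full support remains necessary. Two questions remain open.

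*Random Lists of Beliefs.* Theorem 4.1 applies to almost every finite list, but Theorem 6.1(b) chooses its beliefs carefully. We do not know the best strength for $K$ beliefs drawn independently from a density. Both near-ties and nearly coincident rows would affect it.

*Other Preferences.* Theorem 4.1 gives a $\delta$-dense set of optimal deterministic decisions for every continuous quasiconvex utility with null indifference sets. We have found its cost only for expected utility. In general, the cost should depend on the curvature of the indifference sets.

## APPENDIX

### A.1. Proof of Lemma 6.2

We compose three maps.

*A dense curve.* There is a curve $\sigma:[0,1]\to[-1,1]^{n-1}$ with Lipschitz constant $C\delta^{2-n}$ that passes within $\delta$ of every point of the cube. To obtain it, take the segments parallel to the first axis through a grid of mesh at most $\delta/\sqrt n$ in the other $n-2$ coordinates. Traverse them back and forth at constant speed, moving between adjacent segments. Set
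$$\Sigma(v)=(\sigma(v_1),\dots,\sigma(v_d)).$$
This map has the same Lipschitz constant, and its image comes within $\sqrt d\,\delta$ of every point of $[-1,1]^{(n-1)d}$.

*A folding of the cube.* Let $J=\lceil\delta^{-1/(2d)}\rceil$. In the same way, let $\tau:[0,1]\to[0,1]\times[0,1-1/J]^{d-1}$ traverse all the segments
$$[0,1]\times\{j/J\},\qquad j\in\{0,\dots,J-1\}^{d-1}.$$
Its Lipschitz constant is at most $2J^{d-1}$. The map
$$F(t)=\tau(t_1)+(0,t_\perp/J)$$
sends $[0,1]^d$ onto $[0,1]^d$, and
$$\|F(t)-F(t')\|\le2J^{d-1}|t_1-t_1'|+J^{-1}\|t_\perp-t_\perp'\|\le C\delta^{-(d-1)/(2d)}N(t-t').$$

*A periodic map.* Define $\Phi:\mathbb R^d\to[0,1]^d$ by $\Phi(x)_i=\operatorname{dist}(x_i/\delta,2\mathbb Z)$. It sends every axis-parallel cube of side $2\delta$ onto $[0,1]^d$, and
$$N(\Phi(x)-\Phi(x'))\le\delta^{-1}N(x-x').$$

Now let $h=\Sigma\circ F\circ\Phi$. The two surjectivity statements and the density of the image of $\Sigma$ give (ii). The product of the three Lipschitz bounds is
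$$C\,\delta^{2-n}\,\delta^{-(d-1)/(2d)}\,\delta^{-1}=C\delta^{-\gamma/2},$$
which gives (i). For the last assertion, use $\Sigma\circ\Phi$. □
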